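# A short proof of augmented Lagrangian duality in nonconvex vector optimization under quadratic growth and stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khanh, Nuong and Théra established strong duality between a nonconvex vector optimization problem with a cone constraint and its augmented Lagrangian dual, assuming quadratic growth and either inf-stability or stability of degree two. We make their notion of dual solution precise and deduce both cases from one elementary lemma: under quadratic growth, rescaling the penalty turns a local lower estimate of the value function into a global one. The proof uses no projections, no compactness and no solvability of the perturbed problems. Under growth and inf-stability we also obtain converse duality, provided the objective space is locally convex, the ordering cone is pointed and nonzero, and its sum with the attainable set is closed and convex. An example shows that closedness of the attainable set alone, as originally assumed, is insufficient in infinite dimensions.

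**Keywords:** vector optimization, positively proper minima, augmented Lagrangian, quadratic growth condition, inf-stability, stability of degree two.

**AMS subject classification:** 90C29

## 1 Introduction

Throughout, $X$ is a nonempty set, $Y$ is a real topological vector space, $Z$ is a real normed space, and $K\subset Y$, $M\subset Z$ are closed convex cones. Given $F:X\to Y$ and $G:X\to Z$, we study

$$\min F(x)\quad\text{subject to}\quad G(x)\in -M. \tag{$\mathcal P$}$$

Khanh, Nuong and Théra [6] attached to $(\mathcal P)$ a dual problem built from an augmented Lagrangian. Their main result [6, Theorems 4 and 5] is that, under quadratic growth and stability, the positively proper minima of $(\mathcal P)$ are dual solutions. Three lines of earlier work bear on it.

- For scalar problems, the growth and stability conditions and the resulting duality are due to Rockafellar [7]. Wierzbicki and Kurcyusz [9] treated cone constraints in Hilbert spaces. The interpretation through minorants of the value function is developed in [1], and a recent axiomatic theory is given in [3].

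- The passage from a local to a global estimate, by treating small and large perturbations separately, also goes back to [7]. The results closest to our lemma are [8, Lemma 3.1] and [2, Proposition 3]. They concern a linear multiplier term plus a separate penalty, a splitting which the Lagrangian of [6] lacks in a general norm.

- For vector problems, the form of the dual and the separation argument for converse duality go back to Jahn [5]. A different nonconvex scheme is studied in [4].

The only proof of the main result of [6] known to us is the original one. It passes through a five-part lemma on projections, based on Garkavi's theorem and Birkhoff orthogonality, a computation of the supremum of the Lagrangian, a scalar duality theorem and a compactness argument. Local stability requires a further argument. The scalar theorem and this last argument both use the inequality $\|u-z\|^2-\|z\|^2\le\|u\|^2$, which fails for $z=-u\ne0$.

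The purpose of this note is to give a shorter proof, which also avoids that inequality. The penalty is a convex function $c$ with $c(0)=0$, so $c(tu)/t$ increases with $t$, and this rescaled function is again an admissible penalty. In a Hilbert space this is the familiar step of raising the penalty parameter while keeping the multiplier fixed. Convexity makes it work for every norm, and a single lemma then covers both kinds of stability. The whole proof consists of identity (1), Lemma 1, Proposition 1 and the lines following Theorem 1.

Two points in [6] cannot be taken literally. Its notion of dual maximum needs an interpretation, and we require both of the properties that its proofs use (see Remark 1). Its converse duality theorem is false as stated in infinite dimensions, and we prove a corrected version.

## 2 Augmented Lagrangian

Put $K_0=K\setminus(-K)$ and assume, as in [6], that

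$$K^\bullet=\{\lambda\in Y^*\mid \langle\lambda,k\rangle>0\ \ \forall k\in K_0\}$$

is nonempty. For $\lambda\in K^\bullet$ and $u\in Z$, let

$$V(u)=\{F(x)\mid G(x)-u\in-M\},\qquad p_\lambda(u)=\inf_{y\in V(u)}\langle\lambda,y\rangle,$$

$$P_\lambda(u)=\{y\in\operatorname{cl}V(u)\mid\langle\lambda,y\rangle=p_\lambda(u)\},\qquad P(u)=\bigcup_{\lambda\in K^\bullet}P_\lambda(u).$$

Thus $V=V(0)$ is the attainable set, and $P=P(0)$ is the set of *positively proper (p.p.) minima* of its closure. We write $(\mathcal P_\lambda)$ for the scalar problem with optimal value $p_\lambda(0)$.

For $(\zeta,z)\in\mathbb R_+\times Z$, the augmented Lagrangian of [6] is

$$L(x,\lambda,\zeta,z)=\langle\lambda,F(x)\rangle+\tfrac\zeta2\operatorname{dist}(G(x)-z,-M)^2-\tfrac\zeta2\|z\|^2 .$$

In [6] the distance is expressed through a nearest point, whose existence we do not need. Define the penalty

$$c_{\zeta,z}(u)=\tfrac\zeta2\big(\|u-z\|^2-\|z\|^2\big).$$

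It is convex and continuous, and it vanishes at $0$. The distance in $L$ is the infimum of $\|u-z\|$ over all $u$ with $G(x)-u\in-M$. Exchanging two infima therefore gives the standard identity

$$\inf_{x\in X}L(x,\lambda,\zeta,z)=\inf_{u\in Z}\{p_\lambda(u)+c_{\zeta,z}(u)\}. \tag{1}$$

We say that $(\mathcal P_\lambda)$ satisfies the *quadratic growth condition* (q.g.c.) if, for some $a\in\mathbb R$ and $b\ge0$,

$$p_\lambda(u)\ge a-b\|u\|^2\quad\text{for all }u\in Z.$$

**Lemma 1** *Let $(\mathcal P_\lambda)$ satisfy the q.g.c. and let $q\in\mathbb R$. If $q\le p_\lambda+c_{\zeta,z}$ on a neighbourhood of $0$, then $q\le\inf_xL(x,\lambda,\zeta',z')$ for some $(\zeta',z')\in\mathbb R_+\times Z$.*

*Proof -* Let the inequality hold for $\|u\|\le\varepsilon$. Since $c_{0,z}=0\le c_{1,0}$, we may assume $\zeta>0$. For $t\ge1$, convexity and $c_{\zeta,z}(0)=0$ give

$$c_{t\zeta,\,z/t}(u)=\tfrac1t\,c_{\zeta,z}(tu)\ge c_{\zeta,z}(u).$$

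Hence $q\le p_\lambda(u)+c_{t\zeta,z/t}(u)$ for $\|u\|\le\varepsilon$.

For $\|u\|>\varepsilon$, the triangle inequality gives $c_{t\zeta,z/t}(u)\ge\frac{t\zeta}2\|u\|^2-\zeta\|z\|\,\|u\|$, so

$$p_\lambda(u)+c_{t\zeta,z/t}(u)\ge a+\Big(\frac{t\zeta}2-b-\frac{\zeta\|z\|}{\varepsilon}\Big)\|u\|^2 .$$

When $t$ is large, the right side is at least $q$ for all these $u$. Now apply (1). □

## 3 Duality

The dual problem $(\mathcal D)$ of [6] is to maximize $y$ over

$$W=\{y\in Y\mid \langle\lambda,y\rangle\le\inf_xL(x,\lambda,\zeta,z)\ \text{ for some }\lambda\in K^\bullet,\ (\zeta,z)\in\mathbb R_+\times Z\}.$$

Put $d_\lambda=\sup_{(\zeta,z)}\inf_xL(x,\lambda,\zeta,z)$. Then

$$\bigcup_{\lambda\in K^\bullet}\{y\mid\langle\lambda,y\rangle<d_\lambda\}\ \subset\ W\ \subset\ \bigcup_{\lambda\in K^\bullet}\{y\mid\langle\lambda,y\rangle\le d_\lambda\}. \tag{2}$$

Let $D$ be the set of $y\in\operatorname{cl}W$ such that

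- (a) $\langle\lambda,y\rangle=d_\lambda$ for some $\lambda\in K^\bullet$;
- (b) $(y+K_0)\cap W=\emptyset$.

The points of $D\cap W$ are the *p.p. maxima* of $(\mathcal D)$. If $K_0\neq\emptyset$, then (2) shows that they are exactly the Pareto maxima of $W$.

**Remark 1** P.p. maxima are not separately defined in [6]. The proofs of its Theorems 2 and 5 rely on (a), while its Theorem 7 and its final example use (b). We prove both.

One cannot ask instead that $y$ maximize some $\lambda\in K^\bullet$ over $W$, or that $y$ be Pareto maximal in $\operatorname{cl}W$. Indeed, take $Y=\mathbb R^2$, $K=\mathbb R^2_+$, $M=Z=\mathbb R$, $F=0$ and $G=0$. The hypotheses of [6, Theorems 4 and 5(i)] hold, $P=\{0\}$, and $W=\{0\}\cup(\mathbb R^2\setminus K)$. No $\lambda\in K^\bullet$ is bounded above on $W$, and $\operatorname{cl}W$ has no Pareto maximum.

We use the limits

$$\ell_\lambda=\liminf_{u\to0}p_\lambda(u)=\sup_{\varepsilon>0}\inf_{\|u\|\le\varepsilon}p_\lambda(u),\qquad \limsup_{u\to0}A(u)=\bigcap_{\varepsilon>0}\operatorname{cl}\bigcup_{\|u\|\le\varepsilon}A(u).$$

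The value $u=0$ is allowed in both. In particular $\ell_\lambda\le p_\lambda(0)$ and $P\subset\limsup_{u\to0}P(u)$. Following [6, formula (6)], set

$$Q_\lambda=\{y\in\limsup_{u\to0}P(u)\mid\langle\lambda,y\rangle=\ell_\lambda\},\qquad K^\bullet\text{-}\liminf_{u\to0}P(u)=\bigcup_{\lambda\in K^\bullet}Q_\lambda .$$

Weak duality needs no further assumption.

**Proposition 1** *We have $d_\mu\le\ell_\mu$ for all $\mu\in K^\bullet$, and every $y\in\limsup_{u\to0}P(u)$ satisfies (b).*

*Proof -* Since $c_{\zeta,z}(u)\to0$ as $u\to0$, identity (1) gives $d_\mu\le\ell_\mu$. Next, $\langle\mu,\cdot\rangle\ge p_\mu(u)$ on $P(u)$, so $\langle\mu,y\rangle\ge\ell_\mu$ by continuity of $\mu$. Thus $\langle\mu,y+k\rangle>d_\mu$ for all $k\in K_0$ and all $\mu\in K^\bullet$, and $y+k\notin W$ by (2). □

Problem $(\mathcal P_\lambda)$ is *inf-stable* if $\ell_\lambda=p_\lambda(0)$. It is *locally stable of degree two* (l.s.2) if, for some $(\zeta,z)\in\mathbb R_+\times Z$,

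$$p_\lambda(0)\le p_\lambda(u)+c_{\zeta,z}(u) \tag{3}$$

for all $u$ near $0$. It is *globally stable of degree two* (g.s.2) if, for some $(\zeta,z)$, (3) holds for all $u\in Z$. We can now state the main result.

**Theorem 1** *Let $\lambda\in K^\bullet$ and let $(\mathcal P_\lambda)$ satisfy the q.g.c.*

*(i) We have $d_\lambda=\ell_\lambda>-\infty$ and $Q_\lambda\subset D$.*

*(ii) If $(\mathcal P_\lambda)$ is inf-stable, then $P_\lambda(0)\subset Q_\lambda\subset D$.*

*(iii) If $(\mathcal P_\lambda)$ is l.s.2, then every $y\in P_\lambda(0)$ is a p.p. maximum of $(\mathcal D)$.*

*In particular, if every $(\mathcal P_\lambda)$, $\lambda\in K^\bullet$, is inf-stable and satisfies the q.g.c., then*

$$P\subset K^\bullet\text{-}\liminf_{u\to0}P(u)\subset D .$$

*Proof -* (i) Lemma 1 applies with $\zeta=0$ to every real $q<\ell_\lambda$, and gives $q\le d_\lambda$. With Proposition 1 this yields $d_\lambda=\ell_\lambda\ge a$. Hence any $y\in Q_\lambda$ satisfies (a), and it satisfies (b) by Proposition 1. For $k\in K_0$ and $s>0$ we have $y-sk\in W$ by (2), so $y\in\operatorname{cl}W$. (If $K_0=\emptyset$, then $0\in K^\bullet$ and $W=Y$.)

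(ii) A point $y\in P_\lambda(0)$ lies in $\limsup_{u\to0}P(u)$ and satisfies $\langle\lambda,y\rangle=p_\lambda(0)=\ell_\lambda$. So it belongs to $Q_\lambda$.

(iii) Letting $u\to0$ in (3) gives inf-stability, so $y\in D$ by (ii). Lemma 1 with $q=\langle\lambda,y\rangle=p_\lambda(0)$ gives $y\in W$. □

The last assertion of Theorem 1 is [6, Theorem 4], without its compactness and solvability assumptions. The accompanying necessity and existence statements follow quickly.

**Theorem 2** *Let $\lambda\in K^\bullet$.*

*(i) The q.g.c. holds if and only if $d_\lambda>-\infty$. In that case, $d_\lambda=p_\lambda(0)$ if and only if $(\mathcal P_\lambda)$ is inf-stable.*

*(ii) If $p_\lambda(0)$ is finite, the following are equivalent:*

- *$(\mathcal P_\lambda)$ is g.s.2;*
- *$\inf_xL(x,\lambda,\zeta,z)=p_\lambda(0)$ for some $(\zeta,z)$;*
- *$(\mathcal P_\lambda)$ is l.s.2 and satisfies the q.g.c.*

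*(iii) If $\langle\lambda,y\rangle\le\inf_xL(x,\lambda,\zeta,z)$ for some $y\in\operatorname{cl}V$ and some $(\zeta,z)$, then $(\mathcal P_\lambda)$ is g.s.2.*

*(iv) Assume the q.g.c., and that $P_\lambda(u)\ne\emptyset$ for all $u$ near $0$. Assume also that $(y_n)$ has a convergent subsequence whenever $u_n\to0$, $y_n\in\operatorname{cl}V(u_n)$ and $\langle\lambda,y_n\rangle$ converges. Then $Q_\lambda\neq\emptyset$.*

*Proof -* (i) If $d_\lambda>-\infty$, then by (1) we have $q\le p_\lambda+c_{\zeta,z}$ on $Z$ for some real $q$ and some $(\zeta,z)$. Since $c_{\zeta,z}(u)\le\zeta\|u\|^2+\frac\zeta2\|z\|^2$, the q.g.c. follows. The rest is Theorem 1(i).

(ii) The first two conditions are equivalent by (1). They imply the third by (i), and Lemma 1 gives the converse.

(iii) Use $p_\lambda(0)\le\langle\lambda,y\rangle$ and (1).

(iv) Here $a\le\ell_\lambda\le p_\lambda(0)<+\infty$. Choose $u_n\to0$ with $p_\lambda(u_n)\to\ell_\lambda$, and $y_n\in P_\lambda(u_n)$. Any subsequential limit of $(y_n)$ lies in $Q_\lambda$. □

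Theorem 1(iii) and Theorem 2(ii), (iii) together contain [6, Theorem 5]. The other parts give [6, Theorems 1–3], after two observations.

First, Proposition 1 gives $W\cap(P+K_0)=\emptyset$, so $D\subset\operatorname{cl}\big(Y\setminus(P+K_0)\big)$.

Second, $p_\lambda(0)=\inf_x\sup_{(\zeta,z)}L$. Indeed, for feasible $x$ we have $\operatorname{dist}(G(x)-z,-M)\le\|z\|$, so $L\le\langle\lambda,F(x)\rangle$, with equality at $\zeta=0$. For infeasible $x$, $L(x,\lambda,\zeta,0)\to+\infty$ as $\zeta\to\infty$, because $M$ is closed.

We turn to converse duality. The argument is that of [5] and [6], with the closedness it uses stated as a hypothesis.

**Theorem 3** *Let $Y$ be locally convex, let $K\ne\{0\}$ be pointed, and let $V+K$ be closed and convex. If every $(\mathcal P_\lambda)$, $\lambda\in K^\bullet$, is inf-stable and satisfies the q.g.c., then $D=P\subset V$. In particular, each p.p. maximum of $(\mathcal D)$ is a p.p. minimum of $(\mathcal P)$.*

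*Proof -* By Theorem 1, $P\subset D$ and $d_\lambda=p_\lambda(0)$ for all $\lambda\in K^\bullet$. Let $\bar y\in D$, and choose $\lambda_0\in K^\bullet$ with $\langle\lambda_0,\bar y\rangle=p_{\lambda_0}(0)$. This value is finite, so $V\ne\emptyset$.

Suppose that $\bar y\notin V+K$. The Hahn–Banach theorem gives $\mu\in Y^*$ with $\langle\mu,\bar y\rangle<\inf_{y\in V+K}\langle\mu,y\rangle$, and necessarily $\mu\ge0$ on $K$. Then $\lambda=\lambda_0+\mu$ belongs to $K^\bullet$, and $\langle\lambda,\bar y\rangle<p_\lambda(0)=d_\lambda$. By (2), $\bar y+sk\in W$ for $k\in K_0$ and small $s>0$, contrary to (b).

Hence $\bar y=v+k$ with $v\in V$ and $k\in K$. Now $\langle\lambda_0,k\rangle=p_{\lambda_0}(0)-\langle\lambda_0,v\rangle\le0$, which forces $k=0$. So $\bar y\in V\cap P$. □

**Remark 2** In [6, Theorem 7], $X$ is a linear space, $F$ is $K$-convex, $G$ is $M$-convex, and $V$ is assumed closed. The convexity assumptions make $V+K$ convex.

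For $Y=\mathbb R^m$, closedness of $V$ does imply closedness of $V+K$ under the other hypotheses. Indeed, any $\lambda\in K^\bullet$ is bounded below on $V$ by the q.g.c., and satisfies $\langle\lambda,k\rangle\ge\gamma\|k\|$ on $K$ for some $\gamma>0$. So if $v_n+k_n\to y$ with $v_n\in V$ and $k_n\in K$, then $(k_n)$ is bounded, and passing to a subsequence gives $y\in V+K$.

In infinite dimensions the statement of [6, Theorem 7] fails.

**Example** (Closedness of $V$ is not enough): Let $X=\ell^1$, and let $Y=Z=\mathbb R\times\ell^1$ with the sum norm. Put $K=\mathbb R_+\times\ell^1_+$, $M=\{0\}\times\ell^1_+$ and

$$F(x)=\Big(\sum_{n\ge1}\frac{x_n}{n},\,-x\Big),\qquad G(x)=\Big(\sum_{n\ge1}x_n-1,\,-x\Big).$$

The maps are affine, $K$ is pointed, and $M$ is proximinal. The feasible set is the simplex $S=\{x\ge0\mid\sum x_n=1\}$. The set $V=F(S)$ is closed, bounded and convex, and $0\notin V$.

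Suppose $G(x)-u\in-M$ with $u=(s,w)$. Then $x+w\ge0$, and the sum of its coordinates differs from $1$ by at most $\|u\|$. Hence $\operatorname{dist}(x+w,S)\le\|u\|$ and $\operatorname{dist}(x,S)\le2\|u\|$, so

$$p_\lambda(u)\ge p_\lambda(0)-2\|\lambda\circ F\|\,\|u\| .$$

Thus every $(\mathcal P_\lambda)$ is inf-stable and satisfies the q.g.c.

The functional $\lambda_0=(1,(1/n)_n)\in K^\bullet$ vanishes on $F(X)$. Therefore $0\in W$ and $d_{\lambda_0}=0$. For every $\lambda\in K^\bullet$, the unit vectors $e_n\in S$ give

$$d_\lambda\le\langle\lambda,F(e_n)\rangle\le\langle\lambda,(1/n,0)\rangle\to0,$$

so $K_0\cap W=\emptyset$ by (2). Consequently $0$ is a p.p. maximum of $(\mathcal D)$, although it does not belong to $V=\operatorname{cl}V$.
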